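# A Dichotomy for Preprocessing in Boolean Constraint Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a 0-1 optimization problem is assembled from a fixed finite set Γ of constraints by joining outputs to inputs, and that the cost of each unjoined variable is known only to lie in an interval. The preprocessing problem asks whether a given unjoined variable takes a given value in an optimal solution for some choice of the costs. Lai and Orlin solved this problem for matroids and for lattices. We show that in this setting these are essentially the only sources of tractability. We assume that Γ is closed under interchanging inputs and outputs, and that each constraint has at most one private (unjoinable) variable. We also assume that either there are no private variables or some constraint couples three joinable ones. Then preprocessing is solvable in polynomial time if Γ is of lattice type, of matroid type, or of one of two degenerate types, and it is strongly NP-hard otherwise. If every variable, joined or not, is uncertain by the same amount, the same statement holds with the matroid type removed from the list. As an application, preprocessing for matchings with uncertain node costs is polynomial in bipartite graphs and NP-complete in general graphs.

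**Key Words.** Preprocessing, Partial Inverse Optimization, Dichotomy, Valuated Matroids, Submodular Functions

## 1. INTRODUCTION

Lai and Orlin [13], following Lai and Sotskov [14], asked which variables of a 0-1 problem can be eliminated while the costs are still known only approximately. They gave one algorithm for matroids and one for lattices, and proved NP-completeness for path, assignment, cut and cycle problems. Are matroids and lattices two tractable examples among many, or are they the whole story? We answer this question for problems that are built from local constraints.

A *constraint* is a function $f:\{0,1\}^V\to\mathbb Z\cup\{\infty\}$ that is finite somewhere. It is a *relation* if its values are $0$ and $\infty$. Each variable is of one of three *kinds*: an *input*, an *output*, or *private*. At most one variable is private. Inputs and outputs are called *ports*. The *reversal* of $f$ is the same function with inputs and outputs interchanged. A *language* Γ is a finite set of constraints that is closed under reversal.

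A *network* over Γ consists of copies of constraints, each multiplied by a positive integer, and a set of disjoint pairs. Each pair consists of an output of one copy and an input of another, and its two members are identified as one *shared* variable. All other variables are *exposed*. We let $\Phi$ denote the sum of the copies, and call $x$ *feasible* if $\Phi(x)<\infty$.

### The Preprocessing Problem for Γ.

INSTANCE. A network over Γ, integers $l_j\le u_j$ for each variable $j$ with $l_j=u_j$ if $j$ is shared, an exposed variable $j^*$, and a value $\beta\in\{0,1\}$.

QUESTION. Is there a feasible $x$ and a cost vector $d$ such that

- i. $x_{j^*}=\beta$;
- ii. $l\le d\le u$; and
- iii. $\Phi(x)+d\cdot x\le\Phi(x')+d\cdot x'$ for all $x'$?

If the answer is no, then $j^*$ can be fixed at $1-\beta$ in advance. In the *Uniform Preprocessing Problem*, condition (ii) is replaced, as in [13], by $\|d-c\|_\infty\le K$ for given $c$ and $K$. This bound applies to all variables, and $j^*$ may be shared.

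To dispense with the distinction between inputs and outputs, one includes every labeling of the ports in Γ. To let a variable occur in many constraints, one includes the equality of three ports. To let a shared variable have an uncertain cost, one includes the *meter*, which forces an input, an output and a private variable to be equal.

The classification depends on how the minimizers of a constraint respond to prices. A *cell* of $f$ is the set of minimizers of $f(x)+p\cdot x$ for some $p\in\mathbb R^V$. A cell *involves* the variables that are not constant on it, and is *small* if it has two or three points. If $\{x,x'\}$ is a two-point cell, then $x-x'$ is an *exchange*. The exchanges of a relation are the edge directions of its polytope.

- Γ is of **lattice type** if each constraint is submodular, possibly after its private variable is complemented.
- Γ is of **matroid type** if each exchange involves at most two variables and satisfies the following rule when it involves two ports. Ports of the same kind move in opposite directions, and ports of different kinds move in the same direction.
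- Γ is **rigid** if each constraint is a sum of functions on disjoint sets of variables, in each of which the ports have at most two feasible joint values.
- Γ is **thin** if no small cell involves three or more ports. Otherwise it is **branching**.

In the absence of private variables, matroid type means that each constraint is $\mathrm M^\natural$-convex once its inputs are complemented. This class contains the valuated matroids. The last two types are degenerate. A connected rigid network has at most two states, and a thin network splits into paths and cycles once its costs are fixed.

**Theorem 1.** *Let Γ be a language that is branching or has no private variables. The Preprocessing Problem for Γ is solvable in polynomial time if Γ is of lattice type, of matroid type, rigid, or thin. Otherwise it is strongly NP-hard.*

**Theorem 2.** *Under the same hypothesis, the Uniform Preprocessing Problem for Γ is solvable in polynomial time if Γ is of lattice type, rigid, or thin. Otherwise it is strongly NP-hard.*

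The following table gives examples of Theorem 1.

| Constraints | Uncertain costs | Outcome |
|---|---|---|
| Equality of three ports, and $x_a\le x_b$ | Nodes of a closure | Lattice type |
| Exactly one port is 1, all of the same kind | Nodes of a bipartite matching | Matroid type |
| The same, with the meter | Arcs of an assignment | NP-complete |
| Equality of three ports, and $y\ge x_a-x_b$ with $y$ private | Arcs of a cut | NP-complete |
| Exactly one port is 1, of any kinds | Nodes of a general matching | NP-complete |

The proof explains why there are two main tractable types. Passing through a constraint may change the kind of a port, and may complement its value. The available changes form a subgroup of $\mathbb Z_2\times\mathbb Z_2$. In a branching language this subgroup contains a change of kind, and exactly two proper subgroups do so. One leads to lattices and the other to matroids.

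### Relation to Earlier Work.

Earlier results on problems with easy optimization treat one structure at a time. Besides [13], see Chanas and Zieliński [3] for project networks, and Kasperski and Zieliński [11] for matroids. Grüne et al. [9], extending work of Johannes and Orlin, recently proved that preprocessing is $\Sigma_2^p$-complete for a broad class of NP-hard problems. The $\Sigma_2^p$-complete case of Theorem 3 below is of that kind. Our main concern is the boundary of polynomial solvability, which also separates problems whose optimization is easy. We know of no earlier dichotomy for preprocessing.

The form of Theorem 1 follows the dichotomies of Schaefer [16] for satisfiability and of Cohen et al. [4] for optimization. Feder [5] showed that Boolean constraints with two occurrences per variable either can copy a variable or are delta-matroids; see also [12]. A version of that alternative appears in Section 4. Our theorems do not require a classification of the underlying optimization problems.

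The study of signs of responses to prices goes back to Topkis [17] and to Gale and Politof [7]. Baldwin and Klemperer [1] classify valuations by what we call exchanges. Our algorithm for lattice type is that of [13], with Topkis's argument for valued constraints. For matroid type we use known duality results [10, 15]. The new difficulty there is that a private cost may push the ports up at some prices and down at others. We handle this by constructing an envelope of the possible constraints.

In Section 2, we prove some elementary facts about cells. In Section 3, we give the hardness reductions, and in Section 4 we show that one of them applies to every branching language not covered by an algorithm. Section 5 treats matroid type, and Section 6 treats the other three types. Section 7 concludes.

## 2. ADDITIONAL NOTATION AND BACKGROUND

We write $\vee$ and $\wedge$ for the componentwise maximum and minimum, and $e_a$ for a unit vector. The *domain* of $f$ is the set on which it is finite. The relation $\mathrm{ONE}_r$ says that exactly one of $r$ ports is 1.

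For a solution $x$, let $d^x_j=l_j$ if $x_j=1$, and $d^x_j=u_j$ otherwise. The following observation is standard; see [9].

**Lemma 1.** *If $x$ is optimal for some $d$ with $l\le d\le u$, then $x$ is optimal for $d^x$. Hence the Preprocessing Problem is in $\Sigma_2^p$, and it is in NP whenever the optimal value can be computed in polynomial time.*

**Proof.** For every $x'$, we have $d^x\cdot(x'-x)\ge d\cdot(x'-x)$. ♦

### Cells

The convex hulls of the cells of $f$ are the projections of the lower faces of the convex hull of its graph. Thus they cover the convex hull of the domain, and a face of a cell is a cell. Using large prices, one sees that every point of the domain is a cell, and that a cell obtained after fixing some variables is a cell of $f$.

If $f$ has ports $x$ and a private variable $y$, let $f^\lambda(x)=\min_y\,(f(x,y)+\lambda y)$.

**Fact 1.** *Every small cell of $f^\lambda$ is the restriction to the ports of a cell of $f$ with equally many points.*

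Indeed, two or three 0-1 points are affinely independent. So the least optimal values of $y$ at these points are given by an affine function $\alpha(x)$. In the corresponding cell of $f$, take the face that minimizes $y-\alpha(x)$.

Consider the hyperplanes of prices on which two points of the domain have equal cost. A price vector is *generic* if it is on none of them. A segment is *generic* if its ends are generic and none of its points is on two distinct hyperplanes. Along a generic segment, the unique minimizer changes only by exchanges. The exchange made at a hyperplane is the unique $\{0,\pm1\}$ normal vector that has negative inner product with the direction of travel.

Let $a$ be a variable that is not constant on the domain. For generic $p$, let $\Delta_a(p)$ be the minimizer subject to $x_a=1$ minus the minimizer subject to $x_a=0$. These two points do not depend on $p_a$, and they form a cell for a suitable $p_a$. So $\Delta_a(p)$ is an exchange, and up to sign every exchange involving $a$ arises in this way. If both minimizers change at a hyperplane, they change by the same vector. This gives the next fact.

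**Fact 2.** *Along a generic segment, $\Delta_a$ changes only when exactly one of the two minimizers changes. The three points concerned then form a cell.*

**Lemma 2.** *If the nonzero entries of each exchange of $f$ have the same sign, then $f$ is submodular.*

**Proof.** Let $x$ and $x'$ be in the domain, and fix the variables on which they agree. Take a cell $C$, with prices $p$, whose convex hull contains $(x+x')/2$. Consider a point of $C$ with the most ones. Every edge of the convex hull of $C$ leaves this point downwards, so all of $C$ lies below it. It must therefore be $x\vee x'$. Similarly $x\wedge x'\in C$. Both points minimize $f(z)+p\cdot z$, and their sum is $x+x'$. Hence $f(x\vee x')+f(x\wedge x')\le f(x)+f(x')$. ♦

**Lemma 3.** *(a) If no exchange involves both a variable in $U$ and a variable outside $U$, then $f$ is the sum of a function of $U$ and a function of $V\setminus U$.*

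*(b) Let $a$ be a variable. Suppose that the other variables are partitioned into classes so that every small cell involving $a$ involves at most one class. Then at most one class is involved in exchanges with $a$.*

**Proof.** (a) Change only the prices outside $U$, along a generic segment. Each exchange on the way involves a variable outside $U$, so the part of the minimizer in $U$ does not change. The same holds with the two sets interchanged. The minimizer is the gradient of $\psi(p)=\min_x(f(x)+p\cdot x)$, so $\psi$ is a sum of two functions of the two groups of prices. Since $f(x)=\sup_p(\psi(p)-p\cdot x)$ for every 0-1 vector $x$, the function $f$ splits as well.

(b) Suppose that $\Delta_a(p)$ involves a class $B$, and that $\Delta_a(p')$ involves a different class $B'$. Choose $p''$ to agree with $p$ on $B$ and with $p'$ on $B'$. After a small perturbation that preserves these agreements, the segments from $p$ and from $p'$ to $p''$ are generic.

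Suppose that $\Delta_a$ changes on the segment from $p$. At the first change, the cell of Fact 2 involves $a$ and $B$, and hence no other class. So the minimizer that changes does so by a vector supported on $B$. This is impossible, because the prices on $B$ are constant. Thus $\Delta_a(p'')=\Delta_a(p)$. By the same argument $\Delta_a(p'')=\Delta_a(p')$, a contradiction. ♦

A *proper triangle* is a three-point cell whose points have three different restrictions to the ports.

**Lemma 4.** *(a) If no constraint of Γ has a proper triangle, then Γ is rigid.*

*(b) If Γ is thin and has no private variables, then each constraint is a sum of functions of at most two variables, on disjoint sets of variables.*

**Proof.** (a) Let $a$ be a nonconstant port. When $\Delta_a$ changes, two of the three points in Fact 2 agree on all ports, and these must be the two with the same value of $x_a$. So the restriction of $\Delta_a$ to the ports is a constant vector $w_a$. Every exchange involving $a$ restricts to $\pm w_a$, so the supports of these vectors are equal or disjoint. Take them as classes, and put each constant port in a class by itself.

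Every exchange involves at most one class. So does every small cell, since it has at most two restrictions to the ports. By Lemma 3(b), the private variable is involved with at most one class. By Lemma 3(a), the constraint splits along the classes. Any two points of the domain are joined by a sequence of exchanges. Hence the values of a class lie on a line, which contains at most two 0-1 points.

(b) Apply Lemma 3(b) to each variable, with singleton classes. Then apply Lemma 3(a). ♦

By Fact 1, Lemma 4(b) also applies to the functions $f^\lambda$ of any thin language. This justifies the description of thin networks in Section 1.

## 3. HARDNESS RESULTS FOR SOME PREPROCESSING PROBLEMS

We say that Γ *simulates* a relation $R$ if there is a network over Γ, with fixed costs, whose optimal solutions restrict to exactly the tuples of $R$ on some exposed variables of the appropriate kinds. For example, Γ simulates the restriction of any cell to any set of its variables. It also simulates the reversal of anything that it simulates.

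A simulated relation can be used in any feasible network. We replace it by its simulating network, scaled by an integer that exceeds the total range of all the terms that are not being replaced. Every optimal solution then solves each simulating network optimally.

All of our reductions have a common form. A *controlled instance* consists of a feasible network of relations, fixed integer costs $c$, a set of exposed ports of cost 0 called *controls*, and a target $x_{j^*}=\beta$. A feasible solution is *stable* if no cheaper feasible solution agrees with it on all controls. The question is whether some stable solution meets the target.

**Lemma 5.** *Suppose that Γ is branching and simulates each relation in a finite set. Controlled instances over these relations reduce in polynomial time to the Uniform Preprocessing Problem for Γ. Those with an exposed target also reduce to the Preprocessing Problem for Γ. Both reductions keep polynomially bounded numbers polynomially bounded.*

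**Proof.** For the second reduction, give each control the interval $[-L,L]$, where $L>\|c\|_1$. Every optimal solution is stable, and every stable solution $x$ is optimal for $d^x$. Now replace the relations by their simulating networks.

For the first reduction, make this replacement first, and let $n$ be the resulting number of variables. Let $K=1$, and multiply $c$ by $n+1$. Since Γ is branching, some constraint has a two-point cell involving two ports. Attach to each control a chain of $(n+1)\|c\|_1$ copies of this cell, using the constraint or its reversal as needed. The control determines all variables of its chain, and changing the control changes a variable in each copy. Finally, scale the simulating networks and the chain copies so that every optimal solution respects them, for all allowed $d$.

Let $x$ be stable, and use the costs $d^x$. A competitor with the same controls is no cheaper. A competitor with different controls loses at least $(n+1)\|c\|_1$ on a chain, and cannot gain more than that. So $x$ is optimal.

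If $x$ is not stable, its nominal cost can be lowered by at least $n+1$ without changing the chains. The uncertainty in the other $n$ variables accounts for at most $n$. So $x$ is never optimal. ♦

The source problems in the next three lemmas are NP-complete; see Garey and Johnson [8]. In all three, the costs are bounded by a constant.

**Lemma 6.** *Controlled instances with an exposed target are NP-hard over $\mathrm{ONE}_3$, if its ports may be of any kinds and the relation $\mathrm{ONE}_2$ is available in the same way.*

**Proof.** Joining one port of $\mathrm{ONE}_r$ to one port of $\mathrm{ONE}_3$ through $\mathrm{ONE}_2$ gives $\mathrm{ONE}_{r+1}$. So all arities are available.

We reduce from Independent Set. Let $G=(N,A)$ be an undirected graph, and let $3\le k\le|N|$. Add a set $R$ of $k$ nodes, each adjacent to every node of $N$. Place a ONE constraint at each node, with a shared variable for each arc. Give each node of $N$ a control as an extra port. Give two nodes $r_1,r_2\in R$ extra exposed ports $z_1$ and $z_2$, of costs $-2$ and $-1$. A feasible solution is a matching together with the extra ports of the nodes that it misses. The target is $z_1=0$.

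Consider a stable solution with $z_1=0$. Then $z_2=0$, since otherwise we could interchange the roles of $r_1$ and $r_2$. So a set $I\subseteq N$ of $k$ nodes is matched to $R$. If $I$ contained an arc, we could use it, match the rest of $I$ to $R\setminus\{r_1,r_2\}$, and set $z_1=z_2=1$. This lowers the cost without changing the controls. Hence $I$ is independent.

Conversely, let $I$ be an independent set of size $k$, and set the controls to 1 exactly on $N\setminus I$. Every feasible solution with these controls matches $I$ to $R$. So all of them are stable and have $z_1=0$. ♦

**Lemma 7.** *Controlled instances are NP-hard over $\mathrm{ONE}_2$ and $\mathrm{ONE}_3$, even if all ports of each constraint are of the same kind. The target may be taken to be exposed if the meter is available, with or without its private variable complemented.*

**Proof.** All arities are again available. We reduce from Balanced Complete Bipartite Subgraph, with the arcs complemented. We are given a bipartite graph with sides $N_1$ and $N_2$, each of size at least $k\ge3$. We must decide whether there are $k$-sets $I_1\subseteq N_1$ and $I_2\subseteq N_2$ with no arc between them.

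For $i=1,2$, add a set $R_i$ of $k$ nodes, each adjacent to every node of $N_i$. Add one arc $e$ of cost $-1$ between $R_1$ and $R_2$. The new graph is bipartite, with sides $N_1\cup R_2$ and $N_2\cup R_1$. Place ONE constraints at its nodes, with inputs on one side and outputs on the other. Give each node of $N_1\cup N_2$ a control. The target is that $e$ is unused. If a meter is available, we insert it in $e$ to expose the target.

In a solution that avoids $e$, let $I_i$ be the set matched to $R_i$. If an arc joins $I_1$ to $I_2$, we can use that arc and $e$, and rematch the other nodes of $I_i$ within $R_i$. So the solution is not stable. Conversely, suppose that no arc joins two $k$-sets $I_1$ and $I_2$. Set the controls to 1 exactly outside these sets. Then every feasible solution matches $I_i$ to $R_i$, and avoids $e$. ♦

For $\beta\in\{0,1\}$, let $T_\beta$ be the relation on ports $a,b$ and a private variable $y$ whose tuples are
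$$(0,0,1-\beta),\qquad(1,0,\beta),\qquad(1,1,1-\beta).$$

**Lemma 8.** *For either $\beta$, controlled instances with an exposed target are NP-hard over $T_\beta$, the relation $x_a\le x_b$, and the equality of three ports, if ports may be of any kinds.*

**Proof.** With equality, a variable can be used many times and can be given an exposed port. We reduce from Set Splitting. We are given nonempty sets $S_1,\dots,S_m$, and seek a 0-1 vector $z$ that is not constant on any of them. Let the $z_i$ be controls, and consider the following three levels of gates:
$$P_j=\bigvee_{i\in S_j}z_i,\quad Q_j=\bigwedge_{i\in S_j}z_i;\qquad a=\bigwedge_jP_j,\quad g=\bigvee_jQ_j;\qquad b=a\wedge g.$$
Require each OR gate to be at least its arguments, and give it a positive cost. Require each AND gate to be at most its arguments, and give it a negative cost. The absolute costs on the three levels are 6, 2 and 1. Add $T_\beta(a,b,y)$. The target is $y=\beta$.

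If a gate has the wrong value, correct it and recompute the later levels. Its cost exceeds the total absolute cost of the later levels, so this is an improvement. Hence the stable solutions are exactly the correct evaluations. Such a solution has $y=\beta$ if and only if $a=1$ and $g=0$, that is, if and only if $z$ splits every set. ♦

## 4. THE THREE GROUPS OF A BRANCHING LANGUAGE

Suppose that an exchange involves two ports. The restriction of its cell to these ports is an equality or a disequality, which we call a *link*. The *type* of the link is $(s,t)\in\mathbb Z_2^2$. Here $s=1$ if the ports are of the same kind, and $t=1$ if the link is a disequality.

We can attach a link or its reversal to any port. The result is a new port, whose kind has changed if $s=1$ and whose value is complemented if $t=1$. Attaching several links adds their types. Let $H$ be the subgroup generated by the types of all links of Γ. Then Γ can apply any element of $H$ to any port of a simulated relation.

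**Lemma 9.** *If Γ is branching, then $H$ is one of the groups*
$$H_L=\{(0,0),(1,0)\},\qquad H_M=\{(0,0),(1,1)\},\qquad\mathbb Z_2^2.$$

**Proof.** Take three ports involved in a small cell. If the cell has three points, then each involved variable changes along exactly two of its three sides. So for a cell of either size, any two of the three ports are involved in a common exchange. Two of them are of the same kind. Hence $H$ contains an element with $s=1$. ♦

**Theorem 3.** *Suppose that Γ is branching, and is neither rigid nor of lattice type. Then the Uniform Preprocessing Problem for Γ is strongly NP-hard. If Γ is also not of matroid type, then the Preprocessing Problem for Γ is strongly NP-hard. The latter problem is then NP-complete if $H\ne\mathbb Z_2^2$. It is $\Sigma_2^p$-complete if $H=\mathbb Z_2^2$ and some exchange involves at least three ports.*

**Proof.** By Lemma 4, some constraint has a proper triangle. In each case below we simulate the relations required by one of Lemmas 6 to 8, and apply Lemma 5.

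*Case 1: $H=\mathbb Z_2^2$.* Ports can be relabeled and complemented at will. In particular, $\mathrm{ONE}_2$ is available.

Suppose first that no exchange involves three ports. Then some three-point cell involves three ports, and each side changes exactly two of them. Up to complementation, its restriction to them is $\mathrm{ONE}_3$. Lemma 6 applies.

Suppose instead that an exchange involves three ports. Then Γ simulates the equality of three ports. The points of a proper triangle are distinguished by two ports, so Γ simulates a binary relation with three tuples. After complementation, this gives $x_a+x_b\le1$ and $x_a\le x_b$. Imposing the former on each pair of three variables of cost $-1$ simulates $\mathrm{ONE}_3$. Lemma 6 applies again.

In this situation we can also express any clause: require $w_i$ to be at most the $i$-th literal, and impose ONE on the $w_i$. For a 3-CNF formula $\varphi(z,v)$, it is $\Sigma_2^p$-complete to decide whether some $z$ makes $\varphi(z,\cdot)$ unsatisfiable [18]. Make the $z_i$ controls. Add the literal $\bar w$ to every clause, where $w$ is a new variable of cost $-1$. A stable solution with $w=0$ exists exactly when there is such a $z$.

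*Case 2: $H=H_M$.* Define the *charge* of a port to be its value if it is an output, and the negative of its value if it is an input. A link has its type in $H_M$ exactly when its two charges move in opposite directions. Three charges cannot move in pairwise opposite directions, so no exchange involves three ports.

There is therefore a three-point cell involving three ports, each side of which changes two of them. Use links of type $(1,1)$ to make all three ports inputs. This does not affect the changes of charge. So the sum of the three values is constant, and equals 1 or 2. In the second case, applying $(1,1)$ to all three ports gives $\mathrm{ONE}_3$ on outputs. By reversal, $\mathrm{ONE}_3$ is available for both kinds. A link of type $(1,1)$ is $\mathrm{ONE}_2$. Lemma 7 now settles the uniform problem.

If Γ is not of matroid type, then some exchange involves two ports and a private variable. After attaching a link if necessary, its cell gives the meter, possibly with the private variable complemented. So Lemma 7 applies with an exposed target.

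*Case 3: $H=H_L$.* The kinds of ports can be changed at will, and all ports involved in an exchange move in the same direction. So the restrictions of a small cell to the ports form a chain. The exchange between the two ends of this chain involves every port that the cell involves. Since Γ is branching, it simulates the equality of three ports. A proper triangle is a chain of length three. Choosing one port from each of its two steps gives $x_a\le x_b$.

It remains to simulate some $T_\beta$. Let $f$ be a constraint that is not submodular, even after complementing its private variable. By Lemma 2, $f$ does have a private variable $y$. Applying that lemma to both versions of $f$ gives two exchanges that raise some ports, one of which raises $y$ while the other lowers it.

Let $D$ be the domain of $f^\lambda$, which does not depend on $\lambda$. By Fact 1 and Lemma 2, $f^\lambda$ is submodular. So $D$ has a least element $\bot$ and a greatest element $\top$. For $x\in D$, let
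$$\delta(x)=f(x,1)-f(x,0)\in[-\infty,\infty].$$
Suppose that $(x,0)$ and $(x',1)$ are the only minimizers when $y$ has price $\lambda$. Then $\delta(x)>-\lambda>\delta(x')$. The two exchanges therefore show that $\delta$ is neither nondecreasing nor nonincreasing on $D$.

We claim that $D$ contains a chain $x^0<x^1<x^2$ on which $\delta(x^1)$ is strictly the largest or strictly the smallest value. Replacing $\delta$ by $-\delta$ if necessary, assume that $\delta(\bot)\le\delta(\top)$. Take $x<x'$ with $\delta(x)>\delta(x')$. If $\delta(\bot)<\delta(x)$, use the chain $\bot,x,x'$. Otherwise $\delta(\top)\ge\delta(x)>\delta(x')$, and we use $x,x',\top$.

Choose a rational price for $y$ so that its unique optimal value is some $\beta$ at $x^1$, and is $1-\beta$ at $x^0$ and $x^2$. Tie the ports that change in the first step to a variable $a$, and those that change in the second step to a variable $b$. Require $b\le a$, and fix the other ports by large costs. Finally, choose the costs of $a$ and $b$ so that the three states have equal cost. After clearing denominators, this simulates $T_\beta$. Lemma 8 applies.

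For membership in NP, fix the costs and replace each constraint having a private variable by the corresponding $f^\lambda$. By Fact 1, the resulting functions are submodular in Case 3 and $\mathrm M^\natural$-convex in the charges in Case 2. The optimal value is computable in polynomial time, by [4] in Case 3 and by the linear program of Fact 3 below in Case 2. Lemma 1 completes the proof. ♦

## 5. THE PREPROCESSING PROBLEM FOR LANGUAGES OF MATROID TYPE

Consider the relation $|x_1+x_2-1|\le y$, where $x_1$ and $x_2$ are inputs and $y$ is private. It is of matroid type. Raising the cost of $y$ pushes the ports up at some prices and down at others. So the end of its interval that we want depends on the rest of the network. We overcome this by working with prices on the shared variables.

First we put the instance in a standard form. Attach to each exposed port a new constraint that equates it to a private variable, and move its cost to that variable. Absorb the multipliers and the costs of the shared variables into the constraints. Give a dummy private variable, fixed at 0, to each constraint that has none. Complement $j^*$ if necessary, so that $\beta=1$. These steps preserve matroid type.

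Let $W$ be the set of shared variables. For a tuple $x$ on the ports of constraint $i$, let $q_i(x)\in\mathbb Z^W$ be its vector of charges, with zeros at all other positions. Tuples for the individual constraints form a solution exactly when their charge vectors sum to zero. For $p\in\mathbb R^W$, let
$$\psi_i(p,\lambda)=\min_{x,y}\big(f_i(x,y)+\lambda y+p\cdot q_i(x)\big).$$

Call a function *regular* if it has the form $\min_{q\in Q}(g(q)+p\cdot q)$, where $Q$ is a set of vertices of an integral unit cube, and every nonzero jump of its gradient across a wall is $\pm e_a$ or $e_a-e_b$. By Fact 1, each $\psi_i(\cdot,\lambda)$ is regular. A regular function is supermodular, since increasing $p_a$ can only increase the other partial derivatives.

The condition on the jumps says that $g$ is $\mathrm M^\natural$-convex; see [6, Section 17] and [15, Theorem 6.30]. The M-convex intersection theorem [15, Theorem 8.17] then gives the following fact. Compare also [10].

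**Fact 3.** *Suppose that the functions $\psi_i(p)=\min_{q\in Q_i}(g_i(q)+p\cdot q)$ are regular, and that some choice of $q_i\in Q_i$ sums to zero. Then the minimum of $\sum_i g_i(q_i)$ over all such choices equals the maximum of $\sum_i\psi_i(p)$, and this maximum is attained.*

Consequently, at any maximizer $p$, the optimal choices are exactly the choices summing to zero in which each $q_i$ attains the minimum in $\psi_i(p)$. The maximization is a linear program of polynomial size. We use the same duality to test feasibility, and assume from now on that the network is feasible.

**Lemma 10.** *Fix a constraint and an interval $[l,u]$, and let $F=\psi(\cdot,u)-\psi(\cdot,l)$. There is a continuous piecewise linear function $F^+$ whose gradient is $\nabla F\vee0$ almost everywhere. On each region of linearity, either $F^+$ or $F-F^+$ is constant. The functions*
$$\overline\psi=\psi(\cdot,l)+F^+,\qquad\underline\psi=\psi(\cdot,u)-F^+$$
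*are regular, have the same set $Q$ as $\psi(\cdot,l)$, and have the following properties.*

- *i. For $l\le\lambda\le u$, both $\overline\psi-\psi(\cdot,\lambda)$ and $\psi(\cdot,\lambda)-\underline\psi$ are nondecreasing.*
- *ii. A charge vector that attains the minimum in $\overline\psi(p)$ or $\underline\psi(p)$ also attains it in $\psi(p,l)$ or $\psi(p,u)$.*

**Proof.** If $y$ is constant on the domain, then $F$ is constant and the claims are immediate. Otherwise, for generic $p$, the minimizers with $y=0$ and with $y=1$ differ by an exchange that involves $y$. So their charge vectors differ in at most one coordinate. The gradient of $\psi(\cdot,\lambda)$ is one of these two vectors, and it switches at most once as $\lambda$ increases. Hence $\nabla F$ is $0$ or $\pm e_a$. Moreover, $\nabla\psi(p,\lambda)$ equals $\nabla\psi(p,l)$ or $\nabla\psi(p,u)$ whenever $l\le\lambda\le u$ and the gradients exist.

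Take an arrangement of hyperplanes on whose chambers $\psi(\cdot,l)$ and $\psi(\cdot,u)$ are both linear. Across a wall, each of their gradients jumps by zero or by one common vector, of the form $\pm e_a$ or $e_a-e_b$. So $\nabla F$ cannot pass from $e_a$ to $-e_b$, even with $a=b$. At each wall, therefore, $\nabla F\vee0$ either equals $\nabla F$ on both sides or vanishes on both sides.

It follows that every jump of the field $\nabla F\vee0$ is normal to its wall. Its line integrals in $\mathbb R^W$ are thus independent of the path, and they define $F^+$. On each chamber, either $F^+$ or $F-F^+$ is constant.

The gradients of $\overline\psi$ and $\underline\psi$ are the componentwise maximum and minimum of $\nabla\psi(\cdot,l)$ and $\nabla\psi(\cdot,u)$. This proves (i). At each wall, each of the two new gradients follows one of the two old gradients on both sides. So the new functions are concave and regular. Their gradients lie in $Q$, and each $q\in Q$ occurs at prices that favor it strongly enough.

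Finally, suppose that $q$ attains the minimum in $\overline\psi(p)$ or $\underline\psi(p)$. Since $q$ is a vertex of the cube, it is the gradient of that function at generic points arbitrarily close to $p$. At these points it is the gradient of $\psi(\cdot,l)$ or $\psi(\cdot,u)$. Taking limits proves (ii). ♦

Each constraint has a bounded number of ports. So its arrangement has a bounded number of chambers, and these functions can be computed in polynomial time.

Let $l^*$ be the lower bound on the cost of $j^*$. A *scenario* $\lambda$ gives $j^*$ the cost $l^*-\tfrac12$, and gives every other private variable a cost in its interval. Let $\Psi_\lambda=\sum_i\psi_i(\cdot,\lambda_i)$. Let $\overline\Psi$ and $\underline\Psi$ be the sums of the functions $\overline\psi_i$ and $\underline\psi_i$, where the interval of $j^*$ is taken to be the single point $l^*-\tfrac12$.

Choose a box $B=[-R,R]^W$ that contains a maximizer of each of these sums, and also of each $\Psi_\lambda$ with the cost of $j^*$ reset to $l^*$. The linear programs concerned have matrices with entries $0,\pm1$. By Cramer's rule, an $R$ of polynomial encoding length suffices. Let $Z$ be the set of points of $B$ that maximize $\Psi_\lambda$ for some scenario.

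**Lemma 11.** *The set $Z$ is connected. The greatest maximizer $\overline p$ of $\overline\Psi$ in $B$ is the greatest element of $Z$. The least maximizer $\underline p$ of $\underline\Psi$ in $B$ is the least element of $Z$.*

**Proof.** The pairs $(\lambda,p)$ in which $p\in B$ maximizes $\Psi_\lambda$ form a compact set. This set projects onto the connected set of scenarios with nonempty convex fibers. So it is connected, and hence so is $Z$.

The maximizers of the supermodular function $\overline\Psi$ in $B$ form a compact lattice, so $\overline p$ exists. By Fact 3, there are charge vectors that sum to zero and attain the minima in all the $\overline\psi_i(\overline p)$. By Lemma 10(ii), they attain the minima in $\psi_i(\overline p,\lambda_i)$ for some scenario $\lambda$. Thus zero is a supergradient of $\Psi_\lambda$ at $\overline p$, and $\overline p\in Z$.

Now let $p\in B$ maximize any $\Psi_\lambda$. By supermodularity and Lemma 10(i),
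$$\overline\Psi(p\vee\overline p)-\overline\Psi(\overline p)\ \ge\ \overline\Psi(p)-\overline\Psi(p\wedge\overline p)\ \ge\ \Psi_\lambda(p)-\Psi_\lambda(p\wedge\overline p)\ \ge\ 0.$$
So $p\vee\overline p$ maximizes $\overline\Psi$, and $p\le\overline p$. The argument for $\underline p$ is symmetric. ♦

**Algorithm 1. Preprocessing for Matroid Type.**

**begin**

compute $\overline\Psi$ and $\underline\Psi$ by Lemma 10;

compute $\overline p$ and $\underline p$ by linear programming;

let $F$ and $F^+$ be given by Lemma 10 for the constraint of $j^*$ and the interval $[l^*-\tfrac12,\,l^*]$;

**if** $F(\underline p)>0$ or $F^+(\overline p)>F^+(\underline p)$, **then** answer yes; **else** answer no;

**end**

**Theorem 4.** *If Γ is of matroid type, then Algorithm 1 solves the Preprocessing Problem for Γ in polynomial time.*

**Proof.** Note that $F\ge0$. We first show that the correct answer is yes if and only if $F$ is positive somewhere on $Z$.

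Suppose that the answer is yes. By Lemma 1, a solution with $x_{j^*}=1$ is optimal for some costs in which $j^*$ has cost $l^*$. Let $p\in B$ be corresponding optimal prices. The solution attains all the minima at $p$, and continues to do so when the cost of $j^*$ is lowered by $\tfrac12$. Hence $p\in Z$ and $F(p)=\tfrac12$.

Conversely, suppose that $F(p)>0$ at a maximizer $p$ of $\Psi_\lambda$. Then every tuple that attains the minimum in the constraint of $j^*$ has $x_{j^*}=1$. So an optimal solution $x$ for $\lambda$ has $x_{j^*}=1$. It remains optimal when each other cost is moved to the endpoint that favors $x$. Raising the cost of $j^*$ to $l^*$ then leaves $x$ within $\tfrac12$ of optimal. All costs are now integers, so $x$ is optimal.

It remains to check the test. Suppose that $F(\underline p)=0$ and $F^+(\overline p)=F^+(\underline p)$. Since $F^+$ is nondecreasing, it is constant between $\underline p$ and $\overline p$. Since $F-F^+$ is nonincreasing, $F$ vanishes there, and hence on $Z$.

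Suppose instead that $F$ vanishes on $Z$. On each closed chamber, either $F^+$ or $F-F^+$ is constant. So $F^+$ takes finitely many values on $Z$. By Lemma 11, it is constant on $Z$, and $Z$ contains $\underline p$ and $\overline p$. The algorithm therefore answers no. ♦

**Corollary 1.** *Let each node of a graph have an interval of costs, which may be negative, and let the cost of a matching be the total cost of the nodes that it covers. Deciding whether a given node is covered by a minimum cost matching for some choice of costs is polynomial in bipartite graphs and NP-complete in general graphs.*

**Proof.** For a bipartite graph, use ONE constraints with inputs on one side and outputs on the other. Give each node an exposed port that indicates that it is uncovered, and apply Theorem 4.

For hardness, use the graph of Lemma 6. Give the nodes of $N$ the interval $[-4,4]$, give $r_1$ and $r_2$ the costs 2 and 1, and give the other nodes of $R$ a large negative cost. Ask whether $r_1$ can be covered. Membership in NP follows from the argument of Lemma 1 and weighted matching. ♦

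The sets of nodes covered by matchings form a delta-matroid, so a greedy algorithm optimizes over them [2]. Thus greedy solvability alone does not make preprocessing easy.

## 6. THE PREPROCESSING PROBLEM FOR LATTICE, RIGID AND THIN LANGUAGES

**Theorem 5.** *Suppose that Γ is of lattice type, or is rigid, or is thin and has no private variables. Then preprocessing for Γ is solvable in polynomial time, even if every variable has an arbitrary interval and the target is arbitrary.*

**Proof.** *Lattice type.* Complement private variables so that $\Phi$ is submodular. It can then be minimized in polynomial time, with or without a variable fixed [4]. Suppose that $\beta=1$. Let $x$ be optimal for some $d\ge l$, and let $z$ be optimal for $l$. Then
$$\Phi(x\vee z)-\Phi(z)+l\cdot(x\vee z-z)\ \le\ \Phi(x)-\Phi(x\wedge z)+d\cdot(x-x\wedge z)\ \le\ 0.$$
So $x\vee z$ is optimal for $l$, and it suffices to test the costs $l$. If $\beta=0$, it suffices to test $u$.

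*Rigid languages.* Split each constraint into its summands, and split off the constant ports. In each connected component, one port determines all the others. So the ports have at most two feasible states. After checking feasibility, we need only consider the component of $j^*$.

Give $j^*$ the endpoint that favors $\beta$. Optimizing the private variables, the difference between the costs of the two states is a sum of terms, each depending monotonically on one cost coefficient. For each state, choose every other coefficient at the endpoint that most favors that state. Then test whether an optimal solution has $x_{j^*}=\beta$.

*Thin languages.* By Lemma 4(b), the network splits into paths and cycles of binary functions, on which dynamic programming finds optimal solutions. A binary function either is submodular or becomes so when one variable is complemented. A path therefore reduces to the lattice case.

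Cut a cycle at $j^*$ to obtain a path $x_0,\dots,x_n$, and assign the cost of $j^*$ to $x_0$. Complement variables so that the target is $x_0=1$ and all the binary functions are submodular. The cycle is closed by the condition $x_n=x_0$ or by $x_n=1-x_0$. The first is again the lattice case.

In the second case, for $0\le m<n$, let $d^m$ take the lower bounds at positions $0,\dots,m$ and the upper bounds afterwards. We claim that it suffices to test these $n$ vectors. Let $x$ be optimal for $d$, with $x_0=1$ and $x_n=0$. Choose $m$ with $x_m=1$ and $x_{m+1}=0$, and let $z$ be optimal for $d^m$. Let $z'$ equal $x\vee z$ up to position $m$ and $x\wedge z$ afterwards, and let $x'=x+z-z'$.

Both $z'$ and $x'$ satisfy the closing condition. On positions $m$ and $m+1$, they agree with $x$ and $z$ respectively. Submodularity on the other pairs gives $\Phi(z')+\Phi(x')\le\Phi(x)+\Phi(z)$. Also $d^m\cdot(z'-z)\le d\cdot(x-x')$. As in the lattice case, $z'$ is optimal for $d^m$, and $z'_0=1$. ♦

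Theorem 1 follows from Theorems 3, 4 and 5. Theorem 2 follows from Theorems 3 and 5.

## 7. SUMMARY AND CONCLUSIONS

We have classified preprocessing for every language that is branching or has no private variables. Unless P = NP, the only tractable cases are lattice type, matroid type, and the two degenerate types. When the shared variables are uncertain as well, matroid type no longer suffices. In this sense, the two algorithms of Lai and Orlin identify all of the structure that makes preprocessing easy in such networks.

The hardness results also hold for infinite languages, since the hypotheses of Theorem 3 are witnessed by finitely many constraints. Our algorithms assume a finite language. We have not classified all thin languages with private variables, nor languages that are not closed under reversal, nor constraints with several private variables. The theorems also do not address restrictions on the network as a whole, such as acyclicity or planarity.
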